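# Why Does Local Monotonicity Work for Parametric Markov Chains?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the monotonicity criterion of Spel, Junges and Katoen. The criterion concerns a finite parametric Markov chain on a graph-preserving region. If all states are locally monotonic increasing in a parameter $p$, then the reachability probabilities have a non-negative derivative in $p$, and so do not decrease along any segment in direction $p$ inside the region. The idea is that a short step along the tangent of the solution gives an inductive upper bound on that solution, so the tangent cannot point downwards. The proof needs no sums over paths, no absorption argument and no matrix series.

## 1 Introduction

Reachability probabilities are the central quantities in probabilistic model checking [2]. In a parametric Markov chain (pMC), the transition probabilities are polynomials, and reachability probabilities become functions of the parameters [4]. Optimising such a function over a box is much easier when it is monotonic in some parameter, as that parameter can then be fixed at one of its bounds.

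Spel, Junges and Katoen [14] detect monotonicity automatically. Their method rests on a local-to-global criterion [14, Thm. 2]. Call a state *locally monotonic increasing* in $p$ if its reachability probability has a non-negative derivative when $p$ is varied in the first transition only. If this holds for all states on a graph-preserving region, then the derivative is also non-negative when $p$ is varied everywhere. Their proof introduces an $n$-step version of local monotonicity and establishes it by induction on sums over paths. It then splits the paths into three classes, lets $n$ tend to infinity, and exchanges the derivative with an infinite sum. It is written out for states with at most two successors.

A shorter route is implicit in work on gradients [6, 8]. Differentiating the usual equation system $x=Ax+b$ gives $x'=(I-A)^{-1}(A'x+b')$. It remains to control the cycles of the chain. One shows that the chain almost surely leaves the states indexing $A$, deduces that $\sum_k A^k$ converges to $(I-A)^{-1}$, and concludes that this inverse is non-negative.

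This paper keeps the differentiation and removes the analysis of cycles. It exploits that $x$ is the *least* non-negative solution of $Ay+b\le y$. Local monotonicity makes the tangent point $x+\varepsilon x'$ another such solution for small $\varepsilon>0$. Hence $x\le x+\varepsilon x'$, that is, $x'\ge0$. The same substitution shows that $I-A$ is invertible, so differentiability need not be assumed. The argument covers any number of successors, arbitrary cycles, and polynomials of any degree. (The main proof is in Sect. 3. The appendix proves one textbook lemma and a supplement on linear pMCs.)

## 2 Preliminaries and Problem Statement

Vectors are compared entrywise. We fix a parameter $p$, write $f'$ for $\partial f/\partial p$, and let $\vec e_p$ be the unit vector in direction $p$. Definitions 1 and 2 follow [14].

**Definition 1 (pMC).** A *pMC* $\mathcal M=(S,s_I,T,V,\mathcal P)$ consists of a finite state set $S$, an initial state $s_I\in S$, targets $T\subseteq S$, a finite parameter set $V$, and a map $\mathcal P\colon S\times S\to\mathbb Q[V]$.

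The graph of $\mathcal M$ has an edge $(s,t)$ whenever $\mathcal P(s,t)$ is not the zero polynomial. An instantiation $\vec u\in\mathbb R^V$ is *graph-preserving* if $\mathcal P(\vec u)$ is a stochastic matrix that is positive on every edge. A *graph-preserving region* is any set of such instantiations. The *solution function* $\mathsf{Pr}^{s\to T}$ maps $\vec u$ to the probability of reaching $T$ from $s$ under $\mathcal P(\vec u)$.

**Definition 2 (Local monotonicity).** State $s$ is *locally monotonic increasing* in $p$ on a graph-preserving region $R$ if
$$\Big(\sum_{t\in S}\mathcal P(s,t)'\cdot\mathsf{Pr}^{t\to T}\Big)(\vec u)\ \ge\ 0\qquad\text{for all }\vec u\in R.$$

Let $S_?$ be the set of states outside $T$ that have a path to $T$ in the graph. The remaining states have a constant solution function, which is $1$ on $T$ and $0$ elsewhere. Put
$$x=\big(\mathsf{Pr}^{s\to T}\big)_{s\in S_?},\qquad A=\big(\mathcal P(s,t)\big)_{s,t\in S_?},\qquad b=\Big(\sum_{t\in T}\mathcal P(s,t)\Big)_{s\in S_?}.$$
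By the choice of $S_?$, *all entries of $x$ are strictly positive* at a graph-preserving instantiation. For $s\in S_?$, the sum in Def. 2 is the $s$-entry of $A'x+b'$. Local monotonicity of all states thus gives
$$A'x+b'\ \ge\ 0\qquad\text{on }R.\tag{1}$$

*Example 1.* State $s_1$ moves to $s_2$ with probability $p$, and otherwise to a sink. State $s_2$ moves to the target with probability $p$, and otherwise back to $s_1$. Then
$$A=\begin{pmatrix}0&p\\1-p&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\p\end{pmatrix},\qquad A'x+b'=\begin{pmatrix}x_2\\1-x_1\end{pmatrix},$$
so (1) holds on $R=(0,1)$.

We use the textbook characterisation of reachability probabilities as a least solution (cf. [2, Ch. 10] and [10, Thm. 1.3.2]).

**Lemma 1.** *At every graph-preserving instantiation, $x=Ax+b$, and every vector $y\ge0$ with $Ay+b\le y$ satisfies $x\le y$.*

As in [14], derivatives of solution functions refer to their closed form, the solution of $x=Ax+b$ in rational functions. The region therefore need not be open. That this closed form exists and has no graph-preserving pole is well known [4], and is proved again below.

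**Problem statement.** Given a pMC and a graph-preserving region $R$ on which (1) holds, show that $x'\ge0$ on $R$.

## 3 A Short Proof of the Criterion

**Perturbing the least solution.** One observation gives both the existence and the sign of the derivative.

**Lemma 2.** *At every graph-preserving instantiation, each real vector $w$ with $Aw\le w$ satisfies $w\ge0$.*

*Proof.* The finitely many entries of $x$ are positive, so $y=x+\varepsilon w\ge0$ for some $\varepsilon>0$. Moreover,
$$Ay+b\ =\ x+\varepsilon Aw\ \le\ x+\varepsilon w\ =\ y.$$
Lem. 1 yields $x\le y$, that is, $w\ge0$. ∎

**From local to global monotonicity.** The criterion of [14] is the case $s=s_I$ of the next result.

**Theorem 1.** *Let $R$ be a graph-preserving region of a pMC, and let all states be locally monotonic increasing in $p$ on $R$. Then for every state $s$,*
$$\frac{\partial}{\partial p}\mathsf{Pr}^{s\to T}\ \ge\ 0\qquad\text{on }R.$$
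*In particular, $\mathsf{Pr}^{s\to T}(\vec u)\le\mathsf{Pr}^{s\to T}(\vec u+h\vec e_p)$ whenever $h\ge0$ and the segment between these two points lies in $R$.*

*Proof.* Only states in $S_?$ need to be considered. At any point of $R$, if $Aw=w$, then Lem. 2 applied to $w$ and $-w$ gives $w=0$. So $I-A$ is invertible on $R$, and by Cramer's rule $x=(I-A)^{-1}b$ is rational without poles in $R$.

Differentiating $x=Ax+b$ and using (1), we obtain at every point of $R$
$$x'\ =\ Ax'+(A'x+b')\ \ge\ Ax'.$$
Lem. 2 gives $x'\ge0$. The claim on segments follows by the mean value theorem. ∎

For locally *decreasing* states, where the inequality in Def. 2 is reversed, apply Lem. 2 to $-x'$.

*Example 2.* In Example 1 at $p=\frac12$, we have $x=(\frac13,\frac23)$ and $x'=(\frac43,\frac43)$. The map $y\mapsto Ay+b$ sends the tangent point $x+\varepsilon(\frac43,\frac43)$ to the smaller vector $x+\varepsilon(\frac23,\frac23)$. The gap is exactly $\varepsilon(A'x+b')$.

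## 4 Regions of Arbitrary Shape

This section relates Theorem 1 to the wording of [14] and is not needed for its proof.

The proof in [14] arrives at the sign of the derivative on $R$ and identifies this with monotonicity. Theorem 1 reaches the same conclusion under the same hypotheses. On boxes and all other convex regions, it also compares any two points of $R$ that differ only in $p$.

Read literally, [14, Def. 1] compares $\vec u\in R$ with $\vec u+h\vec e_p$ even if the segment between them leaves $R$. Under that reading the criterion is false, even when both endpoints lie in $R$.

*Example 3.* Let $s_I$ move to an absorbing target with probability $f=\frac12+p^3-p$, and to a sink otherwise. The region $R=[-1,-\frac23]\cup[\frac23,1]$ is graph-preserving. All states are locally monotonic increasing on $R$, since $f'=3p^2-1>0$ there. Yet $f(-\frac23)=\frac{47}{54}>\frac7{54}=f(\frac23)$.

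So the segment condition cannot be dropped in general. It can be dropped for linear pMCs, where Lem. 2 applies to a finite difference.

**Proposition 1.** *In the setting of Theorem 1, let every $\mathcal P(s,t)$ have degree at most one in $p$. If $\vec u\in R$, $h\ge0$, and $\vec v=\vec u+h\vec e_p$ is graph-preserving, then $\mathsf{Pr}^{s\to T}(\vec u)\le\mathsf{Pr}^{s\to T}(\vec v)$ for every state $s$.*

## 5 Related Work

*Monotonicity in pMCs.* Local monotonicity and the criterion are due to Spel, Junges and Katoen [14]. The approach is developed further in [15] and in Spel's thesis [13]; we have not consulted the proofs in those two texts. Engelen, Pérez and Rao [5] also invoke the shape of the parameter domain when passing from derivatives to monotonicity.

*Derivatives.* The closest earlier work is by Heck *et al.* [8, Def. 3 and Thm. 1], who use the differentiated equation system for gradient descent. The identity for $x'$ in our proof is theirs in the pMC setting. Badings *et al.* [1] use such derivatives for sensitivity analysis, and Gall, Hasuo and Seiller [6] recall the form $x'=(I-A)^{-1}(A'x+b')$. Similar identities go back to perturbation theory [12] and the policy gradient theorem [16]. Our proof differs in how it obtains invertibility and the sign: both come from the single substitution in Lem. 2.

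*Non-negative matrices.* The statement of Lem. 2 is classical. It expresses that $I-A$ is a non-singular M-matrix [3]. For Markov chains it is usually derived from the series $\sum_kA^k$, or from a maximum principle that propagates an extremal value along a path to the target. The proof above uses neither, and the graph enters only through the positivity of $x$. The proof of Proposition 1 is the policy improvement argument of Howard [9].

*Fixed point induction.* The second part of Lem. 1 is an instance of Park induction [11]. Optimistic value iteration [7] uses this principle to certify that a slightly raised approximation is an upper bound. We apply it to the exact solution moved along its tangent, in order to learn the direction of the move. We are not aware of an earlier proof of the criterion along these lines.

## 6 Conclusion and Future Work

On graph-preserving regions, the local monotonicity criterion follows from the product rule and the minimality of reachability probabilities. Cycles require no separate treatment. Optimal reachability probabilities in parametric Markov decision processes are least fixed points too, but they need not be differentiable. Adapting the tangent argument to that setting is a natural next step.

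## References

1. Badings, T., Junges, S., Marandi, A., Topcu, U., Jansen, N.: Efficient sensitivity analysis for parametric robust Markov chains. In: CAV (2023). arXiv:2305.01473
2. Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)
3. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM (1994)
4. Daws, C.: Symbolic and parametric model checking of discrete-time Markov chains. In: ICTAC (2004)
5. Engelen, K., Pérez, G.A., Rao, S.: Analyzing value functions of states in parametric Markov chains. arXiv:2504.17020 (2025)
6. Gall, A., Hasuo, I., Seiller, T.: Log-derivative trick for parametric Markov chains. arXiv:2610.36655 (2026)
7. Hartmanns, A., Kaminski, B.L.: Optimistic value iteration. In: CAV (2020)
8. Heck, L., Spel, J., Junges, S., Moerman, J., Katoen, J.P.: Gradient-descent for randomized controllers under partial observability. In: VMCAI (2022). arXiv:2111.04407
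9. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press (1960)
10. Norris, J.R.: Markov Chains. Cambridge University Press (1997)
11. Park, D.: Fixpoint induction and proofs of program properties. Machine Intelligence **5** (1969)
12. Schweitzer, P.J.: Perturbation theory and finite Markov chains. J. Appl. Probab. **5**(2) (1968)
13. Spel, J.: Monotonicity in Markov Models. Ph.D. thesis, RWTH Aachen University (2023)
14. Spel, J., Junges, S., Katoen, J.P.: Are parametric Markov chains monotonic? In: ATVA (2019). arXiv:1907.08491
15. Spel, J., Junges, S., Katoen, J.P.: Finding provably optimal Markov chains. In: TACAS (2021)
16. Sutton, R.S., McAllester, D., Singh, S., Mansour, Y.: Policy gradient methods for reinforcement learning with function approximation. In: NIPS (1999)

## A Proofs

### A.1 Proof of Lem. 1

Let $x^{(n)}$ collect, for the states in $S_?$, the probabilities of reaching $T$ within $n$ steps. Then $x^{(0)}=0$ and $x^{(n)}\to x$. Conditioning on the first step gives $x^{(n+1)}=Ax^{(n)}+b$, and hence $x=Ax+b$.

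Now let $y\ge0$ satisfy $Ay+b\le y$. Then $x^{(0)}\le y$. As $A$ has non-negative entries, $x^{(n)}\le y$ implies $x^{(n+1)}\le Ay+b\le y$. Thus $x\le y$. ∎

### A.2 Proof of Proposition 1

By the degree bound, $A(\vec v)=A(\vec u)+hA'(\vec u)$ and $b(\vec v)=b(\vec u)+hb'(\vec u)$. Put $w=x(\vec v)-x(\vec u)$. Subtracting the equation $x=Ax+b$ at $\vec u$ from the same equation at $\vec v$, and using (1) at $\vec u$, gives
$$w\ =\ A(\vec v)\,w+h\,(A'x+b')(\vec u)\ \ge\ A(\vec v)\,w.$$
Lem. 2 at $\vec v$ yields $w\ge0$. States outside $S_?$ have the same value at both points. ∎
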